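# Ranking from Pairwise Comparisons by Counting Midpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to rank $n$ objects from a sparse random sample of noisy comparisons is to sort them by their wins and losses. Wauthier, Jordan and Jojic (2013) showed that $O(n)$ comparisons then bring the expected Kendall tau distance below any fixed fraction of its maximum. Existing proofs of such bounds either sum a tail estimate over all pairs or pass through a rearrangement inequality. We give a proof of a few lines that uses neither. If two objects are inverted, one of them has reached the midpoint of their true positions, and an object with error $e$ reaches at most $2e$ midpoints. The variance of a single score then gives the theorem, for every $n\ge2$ and with smaller constants. We also give self-contained proofs of the two accompanying displacement theorems.

## 1. Introduction

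Match results, purchases and clicks all report that one object was preferred to another. Such reports are noisy and cover few of the possible pairs, yet we would like to turn them into a total order. Wauthier et al. (2013) analyzed two counting rules for this task, Balanced and Unbalanced Rank Estimation (BRE and URE). Their main result, Theorem 4.1, states that BRE attains any fixed relative Kendall tau risk with $O(n)$ comparisons, which matches a lower bound of Giesen et al. (2009). Their Theorem 4.5 says the same of URE.

The original proof estimates the probability of each possible inversion. It decomposes a difference of two dependent scores into independent terms, derives an exponential tail bound for large $n$, and sums these bounds by comparison with a Gaussian integral. We show that all three steps can be dropped. A direct count bounds the number of inversions by the errors of the individual scores, so only the mean and variance of one score are needed.

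Section 2 fixes the model, and Section 3 reviews earlier proofs. Section 4 proves the main theorem and the three other theorems of Wauthier et al., under their original numbers. No proof relies on a cited result. Section 5 notes two extensions, and Section 6 concludes.

## 2. Preliminaries

Label the $n\ge 2$ objects so that the true position of object $j$ is $\pi^*(j)=j$. Each pair is measured with probability $q=m/n$, where $0<m=m(n)\le n$. A measurement gives the correct order with probability $p\in(1/2,1]$, and different pairs are independent. We abbreviate $a=2p-1$.

Let $s_{i,j}=s_{j,i}$ indicate that the pair $\{i,j\}$ was measured. If it was, let $\bar c_{i,j}=1-\bar c_{j,i}$ indicate that $i$ was reported to precede $j$. Thus $s_{i,j}\bar c_{i,j}$ has mean $qp$ if $i<j$ and mean $q(1-p)$ if $i>j$.

Each algorithm sorts the objects by increasing score $\hat\Pi(j)$, and $\hat\pi(j)$ is the resulting position of $j$. All our results hold however ties are broken. A pair $i<j$ is *inverted* if $\hat\pi(j)<\hat\pi(i)$, which requires $\hat\Pi(j)\le\hat\Pi(i)$. The Kendall tau distance $\operatorname{inv}(\hat\pi)$ is the number of inverted pairs. The *displacement* of $j$ is $|\hat\pi(j)-j|$.

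## 3. Related Research

Several analyses of counting rules proceed pair by pair, as Wauthier et al. do. Caragiannis et al. (2014) study Borda's rule for peer grading using the Azuma–Hoeffding inequality and a Gaussian integral. Kunisky et al. (2024) study ranking by wins using a Berry–Esseen bound.

**Bounds through score errors.** The closest work is that of Pananjady et al. (2017, Theorem 2 and Lemma 1), who obtain the same rate in a related sampling model by bounding the ranking error by the $\ell_1$ error of the scores. We adopt this reduction. They prove it by comparing permuted probability matrices and applying the $\ell_1$ rearrangement inequality (Vince, 1990). The shortest version of this route known to us is the following chain, valid whenever $\hat\pi$ sorts real numbers $x_1,\dots,x_n$:

$$
\operatorname{inv}(\hat\pi)\le\sum_j|\hat\pi(j)-j|\le\sum_j|\hat\pi(j)-x_j|+\sum_j|x_j-j|\le2\sum_j|x_j-j|. \tag{1}
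$$

The first step is the inequality of Diaconis and Graham (1977), and the last is the rearrangement inequality. A similar chain underlies the analysis of Coppersmith et al. (2010).

The inequality between the two ends of (1) is therefore not new. Our contribution is to prove it by one count, with the same constant and without either intermediate theorem. The count starts from the standard observation that an inversion forces a large error in one of two scores, which is also used for plug-in ranking rules (Clémençon & Robbiano, 2011). We have not found the midpoint count itself in earlier work.

## 4. Analysis of the Two Algorithms

We omit the positive normalizing factors in the original scores, since they do not affect the order.

### 4.1. Balanced Rank Estimation

> **Balanced Rank Estimation (BRE):** Sort the objects by
> $$\hat\Pi(j)=\sum_{i\ne j}y_{i,j},\qquad y_{i,j}=s_{i,j}(2\bar c_{i,j}-1).$$

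We start with the main theorem.

**Theorem 4.1.** *For every $n\ge2$, BRE satisfies*

$$
\mathbb E(\operatorname{inv}(\hat\pi))\le\frac{n^2}{(2p-1)\sqrt m}.
$$

*In particular, for $0<\eta<1$, we have $\mathbb E(\operatorname{inv}(\hat\pi))\le\frac\eta2\binom n2$ whenever $m\ge 64/((2p-1)^2\eta^2)$.*

*Proof.* The terms $y_{i,j}$ of $\hat\Pi(j)$ are independent and have second moment $q$. Their mean is $aq$ for $i<j$ and $-aq$ for $i>j$. Hence

$$
\mathbb E(\hat\Pi(j))=\delta j+b,\qquad \operatorname{Var}(\hat\Pi(j))\le m, \tag{2}
$$

where $\delta=2aq$ and $b$ does not depend on $j$. Put $x_j=(\hat\Pi(j)-b)/\delta$, and picture object $j$ moving along the real line from $j$ to $x_j$.

If $i<j$ is inverted, then $x_i\ge x_j$, so $x_i\ge\frac{i+j}2$ or $x_j\le\frac{i+j}2$. Charge the inversion to an object of the pair that has reached this midpoint. In either direction from $j$, the midpoints it shares with other objects lie at distances $\frac12,1,\frac32,\dots$, one for each object on that side. Since $j$ moves in only one direction, it is charged at most $2|x_j-j|$ times. Therefore

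$$
\operatorname{inv}(\hat\pi)\le2\sum_j|x_j-j|. \tag{3}
$$

By (2), $\mathbb E|x_j-j|\le\sqrt{\operatorname{Var}(x_j)}\le\sqrt m/\delta$, so

$$
\mathbb E(\operatorname{inv}(\hat\pi))\le 2n\sqrt m/\delta. \tag{4}
$$

Substituting $\delta=2am/n$ gives the first claim. The second follows from $n^2\le4\binom n2$. ∎

This completes the proof of the main theorem. The rest of this subsection concerns the separate question of the largest displacement.

**Theorem 4.2.** *Let $m=c\log n$ with $c>0$, and let $0<\nu<1$. Then BRE satisfies $\max_j|\hat\pi(j)-j|\le\nu n$, except with probability at most*

$$
\left(2n^{1-\frac12(2p-1)^2\nu^2c}\right)^2 .
$$

A probability is at most its square root, so the bound also holds without the outer square. It therefore implies the original bound $2n^{1-a_n\frac38(2p-1)^2\nu^2c}$, and we may take the sequence $a_n\to1$ there to be identically 1.

We use two elementary lemmas, which will also serve for URE.

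**Lemma 4.3.** *An object $j$ with displacement $r>0$ is inverted with some object $i$ such that $|i-j|\ge r$.*

*Proof.* Suppose $\hat\pi(j)=j+r$. Of the $j+r-1$ objects placed before $j$, at least $r$ have labels above $j$. The largest of these labels is at least $j+r$. The case $\hat\pi(j)=j-r$ is symmetric. ∎

The second lemma is a standard Chernoff calculation. The exponent $(\sqrt A-\sqrt B)^2$ in its proof is familiar from community detection (Abbe et al., 2016).

**Lemma 4.4.** *Let $Z$ be a finite sum of independent variables with values in $\{-1,0,1\}$. Let $A$ and $B$ be the expected numbers of terms equal to $1$ and to $-1$, and suppose $A\ge B>0$. For $t=\sqrt{B/A}$,*

$$
\mathbb P(Z\le0)\le\mathbb E(t^Z)\le\exp\left\{-\frac{(A-B)^2}{2(A+B)}\right\}.
$$

*Proof.* The first inequality holds because $0<t\le1$. A term equal to $1$ with probability $\alpha$ and to $-1$ with probability $\beta$ contributes the factor $1+\alpha(t-1)+\beta(t^{-1}-1)$ to $\mathbb E(t^Z)$. Using $1+u\le e^u$,

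$$
\mathbb E(t^Z)\le e^{A(t-1)+B(t^{-1}-1)}=e^{-(\sqrt A-\sqrt B)^2}.
$$

The claim follows from $(\sqrt A+\sqrt B)^2\le2(A+B)$. ∎

*Proof of Theorem 4.2.* We show that for $i<j$ and $d=j-i$,

$$
\mathbb P(\hat\Pi(j)\le\hat\Pi(i))\le\exp\{2-a^2qd^2/n\}. \tag{5}
$$

This is trivial for $n=2$, and both sides are continuous in $p$, so assume $n\ge3$ and $p<1$. Write

$$
\hat\Pi(j)-\hat\Pi(i)=Z+2y_{i,j},\qquad Z=\sum_{k\ne i,j}y_{k,j}+\sum_{k\ne i,j}y_{i,k}.
$$

Lemma 4.4 applies to $Z$ with $A+B=2q(n-2)$ and $A-B=2aq(d-1)$. Each term of $Z$ equals $-1$ with probability at least $q(1-p)$ and equals $1$ with probability at most $qp$. Thus $(1-p)/p\le t^2\le1$, and

$$
\mathbb E(t^{2y_{i,j}})=1+q(t^2-1)\left(p-\frac{1-p}{t^2}\right)\le1 .
$$

Since $y_{i,j}$ is independent of $Z$, the probability in (5) is at most

$$
\mathbb E(t^{Z+2y_{i,j}})\le\mathbb E(t^Z)\le\exp\{-a^2q(d-1)^2/n\}.
$$

Now (5) follows from $(d-1)^2\ge d^2-2n$ and $a^2q\le1$.

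By Lemma 4.3, a displacement above $\nu n$ requires an inverted pair with $d>\nu n$. A union bound over pairs bounds the probability of this by $\binom n2e^{2-a^2\nu^2m}\le4n^{2-a^2\nu^2c}$. ∎

### 4.2. Unbalanced Rank Estimation

The second algorithm counts only the objects reported to precede $j$, which makes it more accurate near the top of the ranking.

> **Unbalanced Rank Estimation (URE):** Sort the objects by
> $$\hat\Pi(j)=\sum_{i\ne j}w_{i,j},\qquad w_{i,j}=s_{i,j}\bar c_{i,j}.$$

**Theorem 4.5.** *For every $n\ge2$, URE satisfies*

$$
\mathbb E(\operatorname{inv}(\hat\pi))\le\frac{2n^2}{(2p-1)\sqrt m}.
$$

*In particular, for $0<\eta<1$, we have $\mathbb E(\operatorname{inv}(\hat\pi))\le\frac\eta2\binom n2$ whenever $m\ge256/((2p-1)^2\eta^2)$.*

*Proof.* The terms of $\hat\Pi(j)$ are independent with second moments at most $q$, and

$$
\mathbb E(\hat\Pi(j))=q\big[(1-p)(n-1)+a(j-1)\big]. \tag{6}
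$$

So (2), and with it (4), holds with $\delta=aq$. ∎

The final theorem quantifies the accuracy near the top.

**Theorem 4.6.** *Let $m=c\log n$ with $c>0$, and let $0<\nu<1$. Then URE satisfies, for all $j$ simultaneously,*

$$
|\hat\pi(j)-j|\le\begin{cases}4\nu n&\text{if } j<\nu n,\\ 4\sqrt{\nu jn}&\text{if } j\ge\nu n,\end{cases} \tag{7}
$$

*except with probability at most*

$$
\left(n^{1-2(2p-1)^2\nu^2c/(1-p+3(2p-1)\nu)}\right)^2 .
$$

Again the outer square may be dropped. The original bound $2n^{1-\frac32a^2\nu^2c/(3(1-p)+(5p-1)\nu)}$ then follows from $3(1-p+3a\nu)\le4\big(3(1-p)+(5p-1)\nu\big)$.

*Proof.* For $i<j$, the difference $\hat\Pi(j)-\hat\Pi(i)$ is the sum of $w_{i,j}-w_{j,i}$ and the terms $w_{k,j}$ and $-w_{k,i}$ for $k\ne i,j$. These are independent and take values in $\{-1,0,1\}$. Since $w_{i,j}$ and $w_{j,i}$ are never both 1, Lemma 4.4 applies for $p<1$ with $A=\mathbb E(\hat\Pi(j))$ and $B=\mathbb E(\hat\Pi(i))$. Writing $d=|i-j|$ and using (6), we get

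$$
\mathbb P(\hat\Pi(j)\le\hat\Pi(i))\le\exp\left\{-\frac{a^2qd^2}{4(1-p)n+2a(i+j)}\right\}. \tag{8}
$$

This extends to $p=1$ by continuity. The right side is symmetric in $i$ and $j$, so it bounds the probability that $\{i,j\}$ is inverted whichever label is larger.

If (7) fails at $j$, Lemma 4.3 gives an inverted pair $\{i,j\}$ with $d>4\nu n$ and $d^2>16\nu jn$. For any pair satisfying these two inequalities,

$$
n\le\frac{d^2}{16\nu^2n},\qquad i+j\le2j+d\le\frac{3d^2}{8\nu n}.
$$

The right side of (8) is then at most $\exp\{-4a^2\nu^2m/(1-p+3a\nu)\}$. A union bound over fewer than $n^2$ pairs finishes the proof. ∎

**Discussion.** The risk bounds in Eqs. (12) and (21) of Wauthier et al. equal $n^2/((2p-1)\sqrt m)$ times $\sqrt{32/3}$ for BRE and $\sqrt{100/3}$ for URE. The midpoint count replaces these factors by 1 and 2, and removes the requirement that $n$ be large. Our proof of Theorem 4.6 avoids the position-dependent deviation events of the original, as well as its Lemma 4.7, which converts them into displacements. For Theorem 4.2 we claim a stronger bound rather than a shorter proof.

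## 5. Extensions

Theorems 4.1 and 4.5 use independence only to add variances. They therefore remain valid when the records of different pairs are merely pairwise independent. For example, machines that share a pairwise independent hash function can use it to choose which pairs to measure.

Because (3) is deterministic, it also covers damaged data. Suppose an adversary sees the sample and then erases, inserts or flips the records of at most $T$ pairs. For either algorithm, each change moves at most two of the $x_j$, each by at most $1/(aq)$. The risk bounds thus grow by at most $4T/(aq)$. If $T$ is a fraction $\varepsilon$ of the expected sample size, this is $\frac{4\varepsilon}{2p-1}\binom n2$.

## 6. Conclusions

The linear sample complexity of BRE and URE follows from two properties of their scores: the means are evenly spaced, and the variances are at most $m$. Counting midpoints turns these directly into a bound on the Kendall tau risk. Exponential bounds enter only when all displacements must be controlled at once, and there one Chernoff calculation serves both algorithms.
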